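\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Reweighting Alone Trains Energy-Harvesting Networks in Quasi-Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast energy-harvesting distributed SGD can converge when the only design freedom is a scalar weight on each local update. Unbiased weights reach accuracy $\epsilon$ in about $1/\epsilon$ time slots. We construct a fixed schedule of signed weights that needs only $\exp(O((\log\log\frac1\epsilon)^2))$ slots for analytic, strongly convex objectives, with no stored gradients, momentum, averaging, or knowledge of the energy statistics. For linear and logistic regression, each update is a scalar multiple of one stochastic gradient. For general losses, it is a local gradient flow. The main ingredient is a splitting method of order $k$ with $k^{O(\log k)}$ stages, where the classical constructions use exponentially many. Two converse bounds show that, in general, both the negative weights and the flows are needed to beat polynomial rates.
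\end{abstract}

\section{Introduction}
A device powered by ambient energy contributes to training only at irregular times. G\"uler and Yener \cite{GY} proposed to compensate for this in the simplest possible way. Each user multiplies its stochastic gradient by a scalar, and the server adds the result to the model. Only the model is carried from one time slot to the next. Their weights make the update unbiased, and a tuned learning rate then gives an error of order $1/T$ after $T$ slots, up to a logarithm. They left optimal scheduling and training strategies for future work.

In this paper, we study the limits of this architecture. It may appear to be confined to polynomial rates, since the individual gradients do not vanish at the optimum and there is no memory with which to cancel them. We show that the weights can do the cancellation. With a suitable schedule of positive and negative weights, the error falls to $\exp(-e^{c\sqrt{\log T}})$, under each of the arrival models of \cite{GY}.

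Earlier improvements on the $1/T$ rate fall into two groups. The first adds memory. Variance reduction obtains linear convergence from stored gradients \cite{SVRG,SAGA}, and has been applied to energy-harvesting networks \cite{EHSAG}. The second keeps the update and changes the order of the samples. Cyclic orders give $1/T^2$ \cite{GOP}, and reversing every other pass gives better polynomial rates on quadratics. Exponential rates are known in one dimension, for permutations chosen with knowledge of the losses \cite{RLP}. In contrast, our schedule is fixed in advance and works in every dimension. It is close in spirit to the use of unusual step sizes in deterministic methods \cite{AP,SA}.

Our approach views SGD as a splitting method for the gradient flow, as in \cite{MO}, and uses the importance-aware updates of \cite{KL}. Splitting methods of arbitrary order $k$ are due to Suzuki \cite{Suz} and Yoshida \cite{Yos}. To our knowledge, these and all later constructions of arbitrary order use $e^{\Omega(k)}$ stages; see \cite{BCM} for a survey. They lead to a cost of $\exp(O(\sqrt{\log(1/\epsilon)}))$ \cite{BACS}. We reduce the number of stages to $k^{O(\log k)}$ by doubling the order at polynomial cost. Composing copies of a method that already has high order is a known device \cite{McL}, and our recursion is inspired by that of Dud\'ik and Schulman \cite{DS} for strings with equal subsequence counts. The new step is an explicit solution, with few and bounded real coefficients, of all the conditions for doubling the order.

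Our results concern what reweighting can achieve in principle. The constants are large, and a server that can afford a second vector may simply accumulate a full gradient. The splitting theorem also applies where no such sum can be formed, as in quantum simulation by product formulas.

\section{System Model}
\subsection{Training Setup}
There are $N$ users, and user $i$ holds $D_i$ samples. We number all $D=\sum_iD_i$ samples consecutively and write $\ell_j$ for the loss of sample $j$. The objective is
\begin{equation}
F(\w)=\frac1D\sum_{j=1}^D\ell_j(\w),\qquad \w\in\R^d .
\end{equation}
Let $F^*=\inf F>-\infty$ and $\Delta=F(\w^{(0)})-F^*$. In slot $t$, each user $i$ in the set $\mathcal S_t$ of users with energy draws a fresh uniform sample $\xi_i^t$ from its dataset. In the framework of \cite{GY}, the server sets
\begin{equation}\label{sgd}
\w^{(t+1)}=\w^{(t)}-\sum_{i\in\mathcal S_t}\alpha_i^t\,\nabla\ell_{\xi_i^t}(\w^{(t)})
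\end{equation}
for scalars $\alpha_i^t$.

We specify weights as in \cite{KL}. To \emph{apply sample $j$ with weight} $\gamma\in\R$ is to replace $\w$ by $\varphi_j^\gamma(\w)$, where
\begin{equation}\label{flow}
\tfrac{d}{d\gamma}\varphi_j^\gamma(\w)=-\nabla\ell_j(\varphi_j^\gamma(\w)),\qquad \varphi_j^0(\w)=\w .
\end{equation}
In a linear model, such as logistic regression, $\ell_j$ depends only on $\ip{\x_j}{\w}$ for a feature vector $\x_j$. The path \eqref{flow} is then parallel to $\x_j$, so the update is an instance of \eqref{sgd} with a locally computed scalar. For the squared loss $\frac12(\ip{\x_j}{\w}-y_j)^2$, this scalar is
\[
\alpha=(1-e^{-\gamma\|\x_j\|^2})/\|\x_j\|^2,
\]
which depends on neither the model nor the label. For other models, \eqref{flow} takes more local work than one gradient, and we assume that an energy arrival pays for it. Theorem~\ref{lb1} shows that some such change to \eqref{sgd} is unavoidable.

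A \emph{schedule} is a list of pairs $(j,\gamma)$ fixed before training. We restrict our design to schedules because weights that depend arbitrarily on the model could use its low-order digits as hidden memory.

\subsection{Energy Harvesting Profile of the Users}
Energy is used on arrival or lost. We assume that for each user $i$ there is an integer $T_i$ such that, given any past, the user receives energy within the next $T_i$ slots with probability at least $1/2$. This covers the three models of \cite{GY}:
\begin{itemize}
\item deterministic arrivals, with $T_i$ the longest gap;
\item binary arrivals of rate $\beta_i$, with $T_i=\lceil1/\beta_i\rceil$;
\item uniform arrivals, with $T_i$ twice the period.
\end{itemize}
The algorithm does not know the $T_i$. Its running time depends on them through
\begin{equation}
\tau=\sum_{i=1}^NT_iD_i^2 .
\end{equation}

\noindent{\bf Main Problem.} \emph{How many slots are needed to reach accuracy $\epsilon$ when the network retains only the model and its position in a schedule?}

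\section{Energy Harvesting Distributed SGD with Signed Weights}
\subsection{The Weight Schedule}
A \emph{word} is a list $W=((j_1,c_1),\dots,(j_s,c_s))$ of sample indices and real coefficients. The word $W(v)$ is obtained by multiplying every coefficient by $v$, and $W^{-1}$ by reversing the list and negating every coefficient. Products denote concatenation.

We define $W_k$ for $k=2,4,8,\dots$, starting from one pass over the data, $W_2=((1,1),\dots,(D,1))$. Given $W_m$, put $n=2m-1$. Let $\sigma_a=1$ for $1\le a\le n$ and $\sigma_a=-1$ for $n<a\le2n$. Lemma~\ref{nodes} constructs real numbers $u_a,v_a$ with
\begin{align}
\sum_{a=1}^{2n}\sigma_au_a^p&=\frac{\mathbf 1\{p=1\}}{2n^2},&&1\le p\le n,\label{mu}\\
\sum_{a=1}^{2n}\sigma_av_a^p&=\frac{2n^2}{p},&&m\le p\le n.\label{mv}
\end{align}
We then set
\begin{align}
L_m(v,u)&=W_m(v-vu)\,W_m(vu)\,W_m(v)^{-1},\label{loop}\\
W_{2m}&=\Big[\prod_{a,b=1}^{2n}L_m(v_b,u_a)^{\sigma_a\sigma_b}\Big]W_m,\label{double}
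\end{align}
with the product taken in any fixed order.

The loop \eqref{loop} trains forward in two parts and then backward in one. If $W_m$ followed the gradient flow of $F$ exactly, the loop would do nothing. Its effect is therefore made up of the errors of $W_m$, and \eqref{double} combines such loops so as to subtract the leading errors.

\subsection{Distributed SGD with the Schedule}
Given $k$, a learning rate $h$, and a number of blocks $R$, the schedule consists of $R$ copies of the \emph{block} $W_k(h/D)$. Algorithm~\ref{alg} executes it through three components.

\subsubsection{User scheduling} The server announces the next entry $(j,\gamma)$ along with the model. A user participates only if it has energy and draws sample $j$. All other arrivals receive weight zero.

\subsubsection{Local computation} The participant sends the increment $\varphi_j^\gamma(\w^{(t)})-\w^{(t)}$.

\subsubsection{Server-side model update} The server adds the increment and moves to the next entry. Once the schedule is exhausted, the model stays fixed.

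\begin{algorithm}[t]
\small
\caption{Distributed SGD with Signed Weights}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Model $\w^{(0)}$, parameters $k,h,R$, horizon $T$.
\STATE Let $(j_1,\gamma_1),\dots,(j_S,\gamma_S)$ be $R$ copies of $W_k(h/D)$. Set $s=1$.
\FOR{$t=0,\dots,T-1$}
\IF{$s\le S$ and a user with energy draws sample $j_s$}
\STATE Set $\w^{(t+1)}=\varphi_{j_s}^{\gamma_s}(\w^{(t)})$ and increase $s$ by one.
\ELSE
\STATE Set $\w^{(t+1)}=\w^{(t)}$.
\ENDIF
\ENDFOR
\RETURN $\w^{(T)}$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
Let $\Omega=\{\w:F(\w)\le F(\w^{(0)})\}$. Norms of vectors are Euclidean, and $C,c$ denote positive absolute constants.

\begin{assumption}\label{an}(Analytic losses)
For every $\w\in\Omega$, each $\nabla\ell_j$ extends holomorphically to the open ball of radius $\rho$ about $\w$ in $\mathbb C^d$, and has norm at most $G$ there.
\end{assumption}

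\begin{assumption}\label{pl}(Gradient domination)
For some $0<\mu\le G/\rho$, we have $\|\nabla F\|^2\ge2\mu(F-F^*)$ on $\Omega$.
\end{assumption}

We write $\kappa=G/(\rho\mu)$. Assumption~\ref{an} holds whenever the losses are real analytic and $\Omega$ is compact. Assumption~\ref{pl} follows from strong convexity of $F$ on $\Omega$. Both hold for linear regression with spanning features, and for logistic regression with a unique minimizer. The individual losses need not be convex or share a minimizer.

We begin with the coefficients of the schedule.

\begin{lemma}\label{nodes}(Signed nodes)
For every $m\ge2$, there are $u_a\in[-1,1]$ and $v_a\in[-25,25]$ that satisfy \eqref{mu} and \eqref{mv}.
\end{lemma}
\begin{proof}
Let $P$ be the Chebyshev polynomial of degree $n$, let $\|\cdot\|_\infty$ be the maximum on $[-1,1]$, and define $(\mathsf Sf)(z)=(f(z)-f(0))/z$. For real $\nu_1,\dots,\nu_n$, write
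\[
E(z)=\exp\Big(-\sum_{p=1}^n\frac{\nu_p}{p}z^{-p}\Big)=1+\sum_{q\ge1}e_qz^{-q}.
\]
The polynomial part of $PE$ is $A=P+\sum_{q=1}^ne_q\mathsf S^qP$.

Suppose that $\|A-P\|_\infty<1$. Then $A$ alternates in sign at the $n+1$ points of $[-1,1]$ where $P=\pm1$, so its $n$ roots lie in $[-1,1]$. List them as $r_1,\dots,r_n$, and list the roots of $P$ as $r_{n+1},\dots,r_{2n}$. The two polynomials have the same leading coefficient, and $A/P=E+O(z^{-n-1})$ at infinity. Taking logarithms and comparing coefficients gives
\[
\sum_{a=1}^{2n}\sigma_ar_a^p=\nu_p,\qquad1\le p\le n .
\]

For \eqref{mu}, take $\nu_1=1/(2n^2)$ and all other $\nu_p=0$, so that $|e_q|=\nu_1^q/q!$. Markov's polynomial inequality gives $\|\mathsf Sf\|_\infty\le\|f'\|_\infty\le n^2\|f\|_\infty$ when $\deg f\le n$. Hence $\|A-P\|_\infty\le e^{1/2}-1<1$, and we set $u_a=r_a$.

For \eqref{mv}, take $\nu_p=2n^2\,25^{-p}/p$ for $m\le p\le n$, and $\nu_p=0$ otherwise. Since $n<2m$, we have $s:=\sum_p\nu_p/p\le9\cdot25^{-m}$, and so $\sum_q|e_q|\le e^s-1\le2s$. By the Chebyshev recurrence, the absolute values of the coefficients of $P$ sum to at most $3^n$. Thus $\|\mathsf S^qP\|_\infty\le3^n$ and
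\[
\|A-P\|_\infty\le6\,(9/25)^m<1 .
\]
We set $v_a=25r_a$.
\end{proof}

Let $X_1,\dots,X_D$ be noncommuting variables and $H=\sum_jX_j$. We identify a word with the formal power series $e^{c_1X_{j_1}}\cdots e^{c_sX_{j_s}}$. This respects products and inverses, and passing from $W$ to $W(v)$ multiplies the part of degree $p$ by $v^p$. The next result is the core of the paper.

\begin{theorem}\label{split}(Splitting with quasi-polynomially many stages)
For every power of two $k\ge2$, the series $W_k-e^H$ has no terms of degree less than $k$. Each index $j$ occurs in $W_k$ at most
\[
\Lambda_k:=k^{\log_2k+10}
\]
times, and the absolute values of its coefficients sum to at most $\Lambda_k$.
\end{theorem}
\begin{proof}
The first claim is clear for $k=2$. Suppose that $W_m=e^H+\sum_{r\ge m}E_r$, with $E_r$ homogeneous of degree $r$. For real $x,y$, define
\begin{align*}
\Phi(x,y)&=e^{xH}\,W_m(y-x)\,e^{-yH}-1\\
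&=\sum_{r\ge m}(y-x)^r\,e^{xH}E_r\,e^{-yH}.
\end{align*}
Its part of degree $p$, denoted by $\Phi_p(x,y)$, vanishes for $p<m$. As a polynomial in $(x,y)$, it is homogeneous of degree $p$ and divisible by $(y-x)^2$.

Substituting this definition into \eqref{loop}, the exponentials of $H$ cancel and leave
\begin{multline*}
L_m(v,u)=\big(1+\Phi(0,v-vu)\big)\\
\cdot\big(1+\Phi(v-vu,v)\big)\big(1+\Phi(0,v)\big)^{-1}.
\end{multline*}
Write $\equiv$ for equality up to terms of degree at least $2m$. Any product of two $\Phi$'s is $\equiv0$. Therefore
\begin{equation}\label{lin}
L_m(v,u)^{\pm1}\equiv1\pm\sum_{p=m}^{n}v^p\,Y_p(u),
\end{equation}
where
\[
Y_p(u)=\big((1-u)^p-1\big)\Phi_p(0,1)+\Phi_p(1-u,1).
\]
The last term is divisible by $u^2$. So $Y_p$ is a polynomial in $u$ of degree at most $n$, with constant term zero and linear coefficient $-p\,\Phi_p(0,1)$. By \eqref{mu},
\[
\sum_a\sigma_aY_p(u_a)=-\frac{p}{2n^2}\,\Phi_p(0,1).
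\]
Up to $\equiv$, multiplying series of the form \eqref{lin} adds their nonconstant parts. By \eqref{mv}, the bracket in \eqref{double} is therefore
\[
\equiv1-\sum_{p=m}^n\Big(\sum_b\sigma_bv_b^p\Big)\frac{p}{2n^2}\Phi_p(0,1)\equiv1-\Phi(0,1).
\]
Since $W_m=(1+\Phi(0,1))e^H$, we obtain $W_{2m}\equiv e^H$. This completes the induction.

The word $W_{2m}$ consists of $12n^2+1\le48m^2$ scaled copies of $W_m$ or its inverse. In each loop, the absolute values of the scale factors sum to $|v|(|1-u|+|u|+1)\le100$. Over all of \eqref{double}, they sum to at most $400n^2+1\le1600m^2$. For $k=2^J$, both quantities in the theorem are thus at most
\[
\prod_{i=1}^{J-1}1600\cdot4^i\le2^{J^2+10J}=\Lambda_k.\qedhere
\]
\end{proof}

We now turn the formal identity into an estimate for one block.

\begin{lemma}\label{block}(Descent)
Let Assumption~\ref{an} hold and let $h=\rho/(4G\Lambda_k)$. A block started at $\w\in\Omega$ stays within distance $\rho/4$ of $\w$, and ends at a point $\w^+$ with
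\begin{equation}\label{desc}
F(\w^+)\le F(\w)-\frac h3\|\nabla F(\w)\|^2+2G\rho\,4^{-k}.
\end{equation}
\end{lemma}
\begin{proof}
For complex $z$ with $|z|<4h$, let $\mathbf a(z)$ be the result of applying $W_k(z/D)$ to $\w$. Let $\mathbf b(z)$ be the flow of $-\nabla F$ from $\w$ at time $z$. By Theorem~\ref{split}, the absolute values of the weights sum to at most $|z|\Lambda_k$. Both paths therefore have length at most $|z|\Lambda_kG<\rho$ and cannot leave the ball of Assumption~\ref{an}. It follows that $\mathbf a$ and $\mathbf b$ are well defined and holomorphic, with $\|\mathbf a-\mathbf b\|\le2\rho$. The case $z=h$ gives the first claim.

Let $X_j$ act on functions by $X_jf=-\frac1D\nabla\ell_j\cdot\nabla f$. The Taylor series of a composition of flows is the product of their Lie series, written in the order of execution \cite[Sec.~III.5]{HLW}. So the Taylor series of $\mathbf a$ and $\mathbf b$ are $W_k(z)$ and $e^{zH}$, applied to the identity map and evaluated at $\w$. By Theorem~\ref{split}, $\mathbf a-\mathbf b=O(z^k)$. The Schwarz lemma then gives
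\begin{equation}\label{schwarz}
\|\mathbf a(h)-\mathbf b(h)\|\le2\rho\,4^{-k}.
\end{equation}

Within distance $\rho/4$ of $\w$, Cauchy's estimate gives $\|\nabla^2F\|\le2G/\rho$. Hence, for $0\le s\le h$,
\[
\|\nabla F(\mathbf b(s))\|^2\ge e^{-4Gs/\rho}\|\nabla F(\w)\|^2\ge\tfrac13\|\nabla F(\w)\|^2 .
\]
Integrating yields $F(\mathbf b(h))\le F(\w)-\frac h3\|\nabla F(\w)\|^2$. Since $F$ is $G$-Lipschitz on the real ball, \eqref{schwarz} implies \eqref{desc}.
\end{proof}

Our main convergence guarantee follows.

\begin{theorem}\label{main}
Let Assumptions~\ref{an} and~\ref{pl} hold, let $0<\epsilon\le\Delta$, and put $\lambda=\log_2(4\kappa(\Delta+G\rho)/\epsilon)$. Run Algorithm~\ref{alg} with the least power of two $k\ge2$ such that $48\kappa\Lambda_kG\rho\le\epsilon4^k$, and with
\[
h=\frac{\rho}{4G\Lambda_k},\qquad R=\Big\lceil6\kappa\Lambda_k\ln\frac{4\Delta}{\epsilon}\Big\rceil .
\]
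Then $\mathbb E[F(\w^{(T)})]-F^*\le\epsilon$ for every
\begin{equation}\label{time}
T\ge\tau\,\kappa\,\lambda^{2\log_2\lambda+C}.
\end{equation}
\end{theorem}

\begin{remark}
For a fixed problem and large $T$, choosing $\epsilon$ according to \eqref{time} gives an error of at most $\exp(-e^{c\sqrt{\log T}})$. The schedule depends only on $D,G,\rho,\mu,\Delta,\epsilon$. Arrivals and sampling affect when it finishes, but not the model it produces.
\end{remark}

\begin{proof}
Let $\delta_r$ be the value of $F-F^*$ after $r$ blocks, and let $\theta=2\mu h/3=1/(6\kappa\Lambda_k)$. If $\delta_r\le\Delta$, then Lemma~\ref{block}, Assumption~\ref{pl}, and the choice of $k$ give
\[
\delta_{r+1}\le(1-\theta)\delta_r+\theta\epsilon/4\le\Delta .
\]
So every block starts in $\Omega$, and $\delta_R\le e^{-\theta R}\Delta+\epsilon/4\le\epsilon/2$. Every intermediate model has $F-F^*\le\Delta+G\rho$.

Consider an entry whose sample belongs to user $i$. While it is pending, it is executed in each window of $T_i$ slots with conditional probability at least $1/(2D_i)$. Given the past, its waiting time $Z$ is thus dominated by $T_i$ times a geometric variable, with overall mean $m_i=2T_iD_i\le2\tau$. For $s=1/(4\tau)$,
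\[
\mathbb E[e^{sZ}\mid\text{past}]\le(1-sm_i)^{-1}\le e^{2sm_i}.
\]
Each sample occurs at most $R\Lambda_k$ times, so these means sum to at most $2\tau R\Lambda_k$. Hence the schedule is unfinished after $T$ slots with probability at most $\exp(R\Lambda_k-T/(4\tau))$. If $T\ge4\tau(R\Lambda_k+\lambda)$, the expected error is at most
\[
\epsilon/2+e^{-\lambda}(\Delta+G\rho)\le\epsilon .
\]
Finally, $\Lambda_k=O(2^k)$ implies $k=O(\lambda)$. Since $\lambda\ge2$, we get $\Lambda_k\le\lambda^{\log_2\lambda+O(1)}$ and $R=O(\kappa\Lambda_k\lambda)$, which gives \eqref{time}.
\end{proof}

Without convexity, the same schedule attains the $\epsilon^{-2}$ dependence of full gradient descent, up to a quasi-polylogarithmic factor.

\begin{corollary}
Under Assumption~\ref{an} alone, Algorithm~\ref{alg} with suitable parameters visits a point with $\|\nabla F\|\le\epsilon$ in expected time at most
\[
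\tau\Big(1+\frac{G\Delta}{\rho\epsilon^2}\Big)\lambda^{2\log_2\lambda+C},\qquad\lambda=\log_2(4+G/\epsilon).
\]
\end{corollary}
\begin{proof}
Choose $k=O(\lambda)$ with $48\Lambda_kG^2\le\epsilon^24^k$, and $h$ as in Lemma~\ref{block}. By \eqref{desc}, a block that starts in $\Omega$ with $\|\nabla F\|>\epsilon$ lowers $F$ by at least $h\epsilon^2/6$. This can happen at most $6\Delta/(h\epsilon^2)$ times in a row, and each block takes at most $2\tau\Lambda_k$ slots in expectation.
\end{proof}

Theorem~\ref{split} also improves the factor $\exp(O(\sqrt{\log(a/\epsilon)}))$ in the cost of quantum simulation by product formulas \cite{BACS}.

\begin{corollary}
Let $A_1,\dots,A_D$ be Hermitian, let $a=\sum_j\|A_j\|>0$, and let $\lambda=\log_2(4+a/\epsilon)$. Then $e^{-\mathrm i\sum_jA_j}$ is within $\epsilon$, in operator norm, of a product of at most $D(1+a)\lambda^{2\log_2\lambda+C}$ factors $e^{-\mathrm i\gamma A_j}$. The indices and the real weights depend only on $D,a,\epsilon$.
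\end{corollary}
\begin{proof}
Substitute $X_j=-\mathrm iA_j$. For $|z|\le1/(a\Lambda_k)$, both $W_k(z)$ and $e^{zH}$ have norm at most $e$. With $r=\lceil4a\Lambda_k\rceil$, the Schwarz lemma and unitarity give
\[
\|W_k(1/r)^r-e^H\|\le2er(a\Lambda_k/r)^k\le8ea\Lambda_k4^{-k}.
\]
This is at most $\epsilon$ for some $k=O(\lambda)$, and the product has at most $rD\Lambda_k$ factors.
\end{proof}

For least squares, the rate can be made exactly linear. The price is that the step sizes are unbounded and use one more statistic of the features per sample.

\begin{proposition}
Let $\ell_j(\w)=\frac12(\ip{\x_j}{\w}-y_j)^2$, with $\x_j\ne0$ and $\Sigma=\frac1D\sum_j\x_j\x_j^\top\succ0$. There is a sequence of single-sample steps \eqref{sgd}, with scalars independent of the labels and the iterates, whose error after $rD(D+2)$ steps decays geometrically in $r$.
\end{proposition}
\begin{proof}
Fix $j$ and $0<\eta\le1$. First step on sample $j$ with $\alpha=\|\x_j\|^{-2}$. This moves along $\x_j$ to a point $\bar\w$ where its residual is zero. Next step once on every sample with $\alpha=\eta/D$, reaching $\bar\w-\eta\nabla F(\bar\w)+O(\eta^2)$. Finally step on sample $j$ with $\alpha=-1/(\eta\,\x_j^\top\Sigma\x_j)$, reaching
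\[
\bar\w-\frac{\ip{\x_j}{\nabla F(\bar\w)}}{\x_j^\top\Sigma\x_j}\,\x_j+O(\eta).
\]
Up to an affine map with coefficients $O(\eta)$, this is an exact line search along $\x_j$.

Let $\w^*$ be the minimizer. The exact line search projects $\w-\w^*$ onto the orthogonal complement of $\x_j$ in the $\Sigma$-inner product. The $\x_j$ span $\R^d$, so the product of these $D$ projections has $\Sigma$-norm $q<1$. Use $\eta=2^{-r}$ in the $r$th pass over $j$. The distances $\delta_r$ to $\w^*$ in this norm then obey $\delta_{r+1}\le q\delta_r+O(2^{-r})(1+\delta_r)$, and hence decay geometrically.
\end{proof}

\section{Comparison with Benchmarks}
Algorithm~\ref{alg} departs from \cite{GY} by following local flows and by using negative weights. We compare it with the two benchmark classes obtained by giving up one of these features.

\vspace{0.1cm}
\noindent{\bf Benchmark 1.} We first allow every rule of the form \eqref{sgd}. The scalars may have any sign and size, and may be chosen with full knowledge of the losses and of all future arrivals.

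\begin{theorem}\label{lb1}
For every $N\ge2$, there is a problem with one sample per user, satisfying Assumptions~\ref{an} and~\ref{pl}, with the following property. Every sequence \eqref{sgd} in which no $\mathcal S_t$ with $t<T$ contains all $N$ users has
\[
F(\w^{(T)})-F^*\ge\frac1{40(T+1)^2}.
\]
\end{theorem}

Under independent binary arrivals, the condition on $\mathcal S_t$ fails with probability at most $T\prod_i\beta_i$. The exponent $2$ is the one attained by cyclic orders on smooth strongly convex problems \cite{GOP}.

\begin{proof}
Write $\w=(y,z)\in\R^{N-1}\times\R$, and put
\[
Q=\|y\|^2-z,\qquad v=e^{2z}y .
\]
The gradient of each coordinate of $v$ is orthogonal to $\nabla Q=(2y,-1)$. Let $a_1,\dots,a_N$ be the vertices of a regular simplex in $\R^{N-1}$ with center $0$ and inradius $2$. Define
\[
\ell_i=\ip{a_i}{v}+\sqrt{1+\|v\|^2}-\tfrac1{20}e^{-Q^2},
\]
and start from $\w^{(0)}=(0,-1)$, where $Q=1$.

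The terms $\ip{a_i}{v}$ cancel in $F$. On $\Omega$ we have $|Q|\le1$ and $\|v\|\le1$, so $\Omega$ is compact and Assumption~\ref{an} holds. The map $\w\mapsto(v,Q)$ has a nonsingular Jacobian. Hence the origin is the only critical point of $F$, and it is a nondegenerate minimum. Assumption~\ref{pl} follows by compactness.

Consider a step $V=(V_y,V_z)=\sum_{i\in\mathcal S_t}\alpha_i\nabla\ell_i$ from a point with $Q>0$. Put $\Gamma=\sum_i\alpha_i$ and
\[
b=\tfrac1{10}Qe^{-Q^2},\qquad B=be^{2Q}=\tfrac e{10}Qe^{-(Q-1)^2}.
\]
From $xe^{-x^2}\le\frac12$ we obtain $B\le\frac12$ and $4B^2\le Q^2/(1+Q)$. Also $b=Be^{2z}e^{-2\|y\|^2}$. Differentiation gives
\[
V_y=e^{2z}\Big(\sum_i\alpha_ia_i+\frac{\Gamma v}{\sqrt{1+\|v\|^2}}\Big)+2\Gamma by .
\]
The participating vertices lie on a common facet. Projecting on its unit normal shows that $\|\sum_i\alpha_ia_i\|\ge2|\Gamma|$. Since $2\|y\|\le e^{2\|y\|^2}$, it follows that $\|V_y\|\ge\frac12|\Gamma|e^{2z}$. By the orthogonality noted above,
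\[
|\ip{\nabla Q}{V}|=|\Gamma|b(1+4\|y\|^2)\le2|\Gamma|Be^{2z}\le4B\|V_y\| .
\]
Consequently,
\begin{align*}
Q(\w-V)&=Q-\ip{\nabla Q}{V}+\|V_y\|^2\\
&\ge Q-4B^2\ge Q/(1+Q).
\end{align*}
So $Q$ stays positive, and $1/Q$ grows by at most one per slot. Thus $Q(\w^{(T)})\ge1/(T+1)$, and the claim follows from $F-F^*\ge(1-e^{-Q^2})/20$.
\end{proof}

\noindent{\bf Benchmark 2.} We next allow the flows \eqref{flow}, but only with nonnegative weights. The following bound is an optimization counterpart of the classical second-order barrier for splitting with positive coefficients \cite{BCM}.

\begin{theorem}
There are two one-dimensional problems, each with two analytic, smooth, strongly convex losses, such that every schedule of at most $T$ nonnegative weights leaves $F-F^*\ge c/T^4$ on at least one of them.
\end{theorem}
\begin{proof}
Let $\psi(w)=w^2/(2+2w^2)$. For $\theta\in\{0,1\}$, take $\ell_\pm'(w)=w\pm1+\theta\psi(w)$ and $w^{(0)}=1$. Since $|\psi'|\le\frac12$, both problems have minimizer $0$ and satisfy $F-F^*\ge w^2/4$.

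Let $u(s)$ and $v(s)$ be the trajectories for $\theta=0$ and $\theta=1$, as functions of the elapsed weight $s\in[0,S]$. We have $|u'|\le2$, so $S<\frac14$ would give $u(S)\ge\frac12$. Suppose that $S\ge\frac14$. Subtracting the two differential equations and integrating gives
\[
u(S)-v(S)=\int_0^Se^{s-S}\psi(v(s))\,ds .
\]
During each entry, $v$ is monotone, and $|v'|\ge\frac12$ wherever $|v|\le\frac14$. With $a=1/(32T)$, the total time spent in $[-a,a]$ is therefore at most $4aT=\frac18$. On the rest of $[S-\frac14,S]$, we have $\psi(v)\ge a^2/4$. Hence $u(S)-v(S)\ge e^{-1/4}a^2/32$, and one of $|u(S)|,|v(S)|$ is at least half of this.
\end{proof}

\section{Conclusion}
We have shown that a fixed schedule of signed weights lets energy-harvesting users reach accuracy $\epsilon$ in quasi-polylogarithmic time, with no stored vector other than the model. Nonnegative schedules are limited to polynomial rates, and so is arbitrary gradient scaling for general nonlinear models. The construction rests on splitting methods of order $k$ with $k^{O(\log k)}$ stages. We do not know whether polynomially many stages with polynomially bounded coefficients suffice, which would make the training time polylogarithmic. It is also open whether the dependence on the network size can be reduced by using the arrivals that our schedule discards.

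\end{document}
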